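\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[body={16cm,24cm}]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb T^d}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathscr P(\mathbb T^d)}
\newcommand{\Leb}{\mathscr L}
\newcommand{\KK}{\mathscr K}
\newcommand{\TT}{\mathscr T_\mu}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Lip}{Lip}

\title[Derivatives of Lipschitz functions on the Wasserstein space]{Pointwise comparison of the derivatives of Lipschitz functions on the Wasserstein space over the torus}
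\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A function of a probability measure on the torus can be differentiated along flat variations, along transport maps, along plans, or along all admissible variations, as in the derivative of Lions. For functions that are merely $W_q$-Lipschitz, $1\le q<\infty$, we find the exact set of measures at which each implication between these four notions holds. For $q=1$, flat differentiability implies differentiability along maps exactly at the absolutely continuous measures, and the converse holds exactly under a connectedness condition. One passes from maps to plans exactly at the asymptotically uniform measures, some of which are singular, and from plans to the Lions derivative exactly at the purely atomic ones. For $q>1$ the first two conditions become the closability of the gradient and a Morrey inequality. For $q=1$ we also describe all possible pairs of derivatives. The formula $D_\mu U=\nabla\frac{\delta U}{\delta m}$ holds at absolutely continuous measures, and at any other measure it fails for some Lipschitz function having both derivatives there.
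\end{abstract}

\maketitle

\section{Introduction}

We study the first-order behaviour of real functions on the space $\PP$ of probability measures on the $d$-dimensional torus, assuming only that they are Lipschitz continuous.
\par\medskip
A measure $\mu$ can be perturbed in several ways, and each way produces a derivative. Following the segment $\mu+t(\nu-\mu)$ gives the flat derivative $\frac{\delta U}{\delta m}$ of mean field game theory \cite{CDLL}. Pushing $\mu$ forward by $\Id+tv$ gives the derivative used in differential games and multiagent control \cite{CQ}. If the mass at a point may leave it with several velocities, the field $v$ is replaced by a plan \cite{AGS,Gi}. Finally, an expansion which is uniform over all small displacements gives the derivative $D_\mu U$ of Lions \cite{CD}.
\par\medskip
For regular functions these notions agree. When the derivatives are jointly continuous in the measure and in the space variable, they are related by
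\begin{equation}\label{eq:formula}
D_\mu U(\mu,x)=\nabla_x\frac{\delta U}{\delta m}(\mu,x),
\end{equation}
see \cite[Section 5.4.1]{CD} and \cite{CDLL}; a recent account of this calculus is \cite{Be}. Gangbo and Tudorascu \cite{GT} identified the Lions derivative with the Wasserstein gradient, and Sartor \cite{Sa} compared the Wasserstein and flat derivatives with the Wasserstein--Fisher--Rao differential. Our starting point is the work of Capuani, Marigonda and Quincampoix \cite{CMQ}. They regard the competing definitions as derivatives along families of plans, called \emph{admissible variations}, and raise the problem of comparing them. Their comparison theorem again assumes joint continuity. However, the functions that call for a generalized calculus, such as value functions, are usually only Lipschitz, and their derivatives exist at some measures and not at others.
\par\medskip
In this paper we solve the comparison problem, at a single measure, for functions which are Lipschitz for the Wasserstein distance $W_q$, $1\le q<\infty$. Let $p$ be the conjugate exponent, and let the size of admissible variations be measured in $L^r$, where $q\le r<\infty$ and $r>1$. We say that an implication \emph{holds at $\mu$} if it is true at $\mu$ for every $W_q$-Lipschitz function. Three of the twelve implications between the four notions are trivial. Theorem~\ref{thm:main} decides the other nine, giving the following necessary and sufficient conditions on $\mu$.
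\begin{center}\small
\begin{tabular}{l|l|l}
&$q=1$&$1<q<\infty$\\ \hline
flat $\Rightarrow$ maps, or plans&absolutely continuous&gradient closable in $L^p_\mu$\\
maps, plans or admissible $\Rightarrow$ flat&connected&Morrey inequality in $L^p_\mu$\\
maps $\Rightarrow$ plans&asymptotically uniform&asymptotically uniform\\
plans $\Rightarrow$ admissible&purely atomic&purely atomic, and $r>q$\\
flat or maps $\Rightarrow$ admissible&never&never
\end{tabular}
\end{center}
Here $\mu$ is connected if any two points are joined by a flux carried by $\mu$ up to an arbitrarily small remainder. It is asymptotically uniform if its convolutions with rescaled kernels of zero integral tend to $0$ in $L^1$ as the scale tends to $0$. The latter class contains all absolutely continuous measures and some singular ones.
\par\medskip
For $W_1$-Lipschitz functions we also find the exact range of validity of \eqref{eq:formula}. Theorem~\ref{thm:pairs} shows that the two derivatives must agree on the vector fields tangent to $\mu$, and that there is no other constraint. In particular, if $\mu$ is not absolutely continuous, some Lipschitz function has flat derivative $0$ and a nonzero Lions derivative at $\mu$.
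\par\medskip
The proofs compare the variations themselves up to errors $o(t)$, and several tools come from earlier work. The linearization of $W_q$ in Lemmas~\ref{lem:lower} and~\ref{lem:exact} adapts classical arguments, see \cite[Section 8.4]{AGS} and \cite{Pe}. The tangent fields that we use go back to Bouchitt\'e, Champion and Jimenez \cite{BCJ} and are studied in \cite{AAB}; they correspond to the decomposability bundle of Alberti and Marchese \cite{AM}. Lemmas~\ref{lem:one}, \ref{lem:ac} and those of the Appendix belong to that circle of ideas (see also \cite{ABM,BBS}), and we prove them for completeness. Absolute continuity enters through the theorem of De Philippis and Rindler \cite{DPR}. Concerning plans, Gigli \cite{Gi} characterized the measures from which all optimal plans are induced by maps, and Aussedat \cite{Au} studied the geometric tangent cone and its orthogonal. Asymptotic uniformity differs from Gigli's condition, see Example~\ref{ex:au}.
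\par\medskip
Section~\ref{sec:var} introduces the four classes of variations and compares them. Section~\ref{sec:diff} defines the corresponding derivatives and proves the classification. Section~\ref{sec:pairs} deals with formula \eqref{eq:formula} and ends with a Rademacher-type corollary. Two duality arguments are postponed to the Appendix.

\section{Variations on the Wasserstein space}\label{sec:var}

\subsection{Preliminaries}

We denote by $\Leb$ the Lebesgue measure on $\T=\R^d/\mathbb Z^d$. Measures are finite and Borel, $\|m\|=|m|(\T)$ is the total variation norm, and test functions are smooth. We fix $\mu\in\PP$ and exponents
\[1\le q<\infty,\qquad \frac1p+\frac1q=1,\qquad q\le r<\infty,\quad r>1.\]
We use $W_q$ also for positive measures of equal mass, and recall that $W_q^q$ is subadditive. On $\PP$ we have $W_1\le W_q$, so a $W_1$-Lipschitz function is $W_q$-Lipschitz.

The \emph{superposition principle} \cite[Theorem 8.2.1]{AGS}, \cite[Theorem 3.4]{AC} states the following. If a narrowly continuous curve of probability measures solves $\partial_s\lambda_s+\dv(u_s\lambda_s)=0$ with $\iint|u_s|\,d\lambda_s\,ds<\infty$, then there is a random absolutely continuous curve $X$ with $X_s\sim\lambda_s$ and $\dot X_s=u_s(X_s)$. In particular
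\begin{equation}\label{eq:BB}
W_q(\lambda_0,\lambda_1)\le\int_0^1\|u_s\|_{L^q_{\lambda_s}}\,ds.
\end{equation}
The next result is local, so it applies on the torus.

\begin{theorem}[{\cite[Corollary 1.12]{DPR}}]\label{thm:DPR}
Let $T_1,\dots,T_d$ be $\R^d$-valued measures whose divergences are measures. Let $\lambda$ be a positive measure such that $\lambda\ll|T_i|$ for all $i$ and the vectors $dT_i/d|T_i|$ span $\R^d$ at $\lambda$-a.e.\ point. Then $\lambda\ll\Leb$.
\end{theorem}

For a distribution $\sigma$ vanishing on constants we set
\[N_1(\sigma)=\sup\{\langle\sigma,f\rangle:\|\nabla f\|_\infty\le1\},\qquad N_q(\sigma)=\sup\{\langle\sigma,f\rangle:\|\nabla f\|_{L^p_\mu}\le1\}\quad(q>1).\]
Note that $N_1$ does not depend on $\mu$, and that $N_1(\alpha-\beta)=W_1(\alpha,\beta)$. When these quantities are finite, the Hahn--Banach theorem gives
\begin{equation}\label{eq:dual}
N_1(\sigma)=\min\{\|m\|:-\dv m=\sigma\},\qquad N_q(\sigma)=\min\{\|v\|_{L^q_\mu}:-\dv(v\mu)=\sigma\}\quad(q>1).
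\end{equation}
Let $\KK$ be the $N_1$-closure of the signed measures of zero mass. The dipoles $\delta_y-\delta_x$ span a dense subspace of $\KK$, and the dual of $\KK$ is the space of Lipschitz functions modulo constants. By density, if $f_n\to\varphi$ uniformly with bounded Lipschitz constants, then
\begin{equation}\label{eq:weakstar}
\langle\sigma,f_n\rangle\to\langle\sigma,\varphi\rangle\qquad\text{for all }\sigma\in\KK.
\end{equation}
The space of \emph{tangent fields} to $\mu$ is
\[\TT=\{v\in L^1_\mu(\T;\R^d):\dv(v\mu)\in\KK\}.\]
It is a closed subspace of $L^1_\mu$, because $N_1(\dv(v\mu))\le\|v\|_{L^1_\mu}$.

\subsection{Four classes of variations}

A \emph{plan} at $\mu$ is a probability measure $\pi=\mu\otimes\pi_x$ on $\T\times\R^d$ with first marginal $\mu$; the second variable $w$ is a velocity. It is \emph{bounded} if it has compact support. We write
\[\bar\pi(x)=\int w\,d\pi_x(w),\qquad \mu^\pi_t=(x+tw)\sharp\pi,\qquad \mu^v_t=(\Id+tv)\sharp\mu.\]
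With $D_q(\pi,\pi')^q=\int W_q^q(\pi_x,\pi'_x)\,d\mu(x)$ we have
\begin{equation}\label{eq:Dq}
W_q(\mu^\pi_t,\mu^{\pi'}_t)\le t\,D_q(\pi,\pi'),\qquad\|\bar\pi-\bar\pi'\|_{L^q_\mu}\le D_q(\pi,\pi').
\end{equation}

\begin{definition}\label{def:var}
We consider the following curves issued from $\mu$, for $0\le t\le1$.
\begin{enumerate}
\item \emph{Flat variations}: $\mu+t(\nu-\mu)$, with $\nu\in\PP$.
\item \emph{Transport map variations}: $\mu^v_t$, with $v$ a bounded Borel field.
\item \emph{Plan variations}: $\mu^\pi_t$, with $\pi$ a bounded plan.
\item \emph{Admissible variations}: $\mu_t^{\pi_t}$, where the plans $\pi_t$ satisfy $\sup_t\int|w|^r\,d\pi_t<\infty$.
\end{enumerate}
\end{definition}

The last class is that of \cite[Definition 2.2]{CMQ}, with exponent $r$, written in terms of the velocity $w=(y-x)/t$. For an admissible variation and a test function $f$, the Taylor remainder is at most $C|tw|^{\min(r,2)}$, so
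\begin{equation}\label{eq:taylor}
\int f\,d(\mu^{\pi_t}_t-\mu)=t\int\nabla f\cdot\bar\pi_t\,d\mu+o(t).
\end{equation}
By dominated convergence, $(\mu^v_t-\mu)/t\to-\dv(v\mu)$ in distributions for every $v\in L^1_\mu$.

\begin{remark}
Contrary to what is stated in \cite[Lemma 2.9 and Proposition 2.10]{CMQ}, flat variations need to be treated separately. If $\mu=\delta_x$ and $\nu=\delta_y\ne\mu$, then $W_r(\mu+t(\nu-\mu),\mu)=t^{1/r}|x-y|$, which is not $O(t)$ for $r>1$. Nor does this curve solve a continuity equation with an integrable field, since a continuous path with values in $\{x,y\}$ is constant.
\end{remark}

\subsection{Comparison of flat and transport map variations}

\begin{lemma}\label{lem:lower}
Let $t_n\to0^+$ and let $\alpha_n,\beta_n\in\PP$ converge narrowly to $\mu$. If $(\alpha_n-\beta_n)/t_n\to\sigma$ in distributions, then $N_q(\sigma)\le\liminf_nW_q(\alpha_n,\beta_n)/t_n$.
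\end{lemma}
\begin{proof}
For $q=1$ this follows from the definition of $N_1$. For $q>1$, Taylor's formula along an optimal plan gives, for each test function $f$,
\[\int f\,d(\alpha_n-\beta_n)\le\|\nabla f\|_{L^p_{\beta_n}}W_q(\alpha_n,\beta_n)+C_f\,W_q(\alpha_n,\beta_n)^{\min(q,2)}.\]
We may assume that the lower limit is finite. Divide by $t_n$ and pass to the limit along a subsequence realizing it.
\end{proof}

\begin{lemma}\label{lem:exact}
Let $\lambda$ be a positive measure and $u\in L^q_\lambda$. Suppose that $\sigma=-\dv(u\lambda)$ is a measure and that $\lambda+s_0\sigma\ge0$ for some $s_0>0$. Then
\[W_q\big(\lambda+t\sigma,(\Id+tu)\sharp\lambda\big)=o(t).\]
\end{lemma}
\begin{proof}
We may assume that $\lambda$ is a probability measure. For $s\le s_0/2$ we have $\lambda_s:=\lambda+s\sigma\ge\lambda/2$, so $g_s=d\lambda/d\lambda_s$ takes values in $[0,2]$. The curve $\lambda_s$ solves the continuity equation with velocity $ug_s$. Let $X$ be given by the superposition principle. For a continuous field $\tilde u$,
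\[\|ug_s-\tilde u\|_{L^q_{\lambda_s}}\le2\|u-\tilde u\|_{L^q_\lambda}+\|\tilde u\|_\infty\|g_s-1\|_{L^q_{\lambda_s}}.\]
The last term tends to $0$ with $s$, since $|g_s-1|\le1$ and $\int|g_s-1|\,d\lambda_s=s\|\sigma\|$. Moreover $\tilde u(X_s)\to\tilde u(X_0)$ in $L^q$. Hence
\[\limsup_{t\to0^+}\Big\|\frac1t\int_0^t(ug_s)(X_s)\,ds-u(X_0)\Big\|_{L^q}\le3\|u-\tilde u\|_{L^q_\lambda}.\]
The right-hand side is arbitrarily small, and the coupling $(X_t,X_0+tu(X_0))$ gives the result.
\end{proof}

For $q=1$ the lower bound of Lemma~\ref{lem:lower} is always attained between these two classes.

\begin{lemma}\label{lem:one}
For all $v\in L^1_\mu$ and $\sigma\in\KK$,
\[\lim_{t\to0^+}N_1\Big(\frac{\mu^v_t-\mu}{t}-\sigma\Big)=N_1\big(\sigma+\dv(v\mu)\big).\]
\end{lemma}
\begin{proof}
The lower bound follows from the convergence in distributions. For the upper bound we may assume that $\sigma$ is a measure, since both sides are $1$-Lipschitz in $\sigma$. By \eqref{eq:dual} there is $m$ with $-\dv(v\mu+m)=\sigma$ and $\|m\|=N_1(\sigma+\dv(v\mu))$. For $\delta>0$ set
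\[\kappa=\delta(|m|+|\sigma|),\qquad\lambda=\mu+\kappa,\qquad g=\frac{d\mu}{d\lambda},\qquad u=vg+\frac{dm}{d\lambda}.\]
Lemma~\ref{lem:exact} gives $N_1((\Id+tu)\sharp\lambda-\lambda-t\sigma)=o(t)$. The $N_1$-distance between $(\Id+tu)\sharp\lambda-\lambda$ and $\mu^v_t-\mu$ is at most
\[t\int|u-v|\,d\mu+t\int|u|\,d\kappa\le2t\int|v|(1-g)\,d\mu+t\|m\|.\]
Since $g\to1$ $\mu$-a.e.\ as $\delta\to0$, the proof is complete.
\end{proof}

\begin{lemma}\label{lem:ac}
We have $\TT=L^1_\mu(\T;\R^d)$ if and only if $\mu\ll\Leb$.
\end{lemma}
\begin{proof}
If $\mu\ll\Leb$, each $v\mu$ is a limit in total variation of smooth fields, so $v\in\TT$. Conversely, suppose that the coordinate vectors $e_i$ belong to $\TT$, and let $\eps>0$. By \eqref{eq:dual} there are $m_i$ with $\|m_i\|\le\eps$ such that the divergence of $T_i=e_i\mu+m_i$ is a measure. Write $m_i=a_i\mu+m_i^s$ with $m_i^s\perp\mu$. There is a Borel set $E$, null for all $|m_i^s|$, on which $|a_i|<1/(2d)$ for all $i$, and such that $\mu(E)\ge1-2d^2\eps$. The vectors $e_i+a_i$ form a basis at each point of $E$. By Theorem~\ref{thm:DPR} the restriction of $\mu$ to $E$ is absolutely continuous. Now let $\eps\to0$.
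\end{proof}

\subsection{Comparison of plan and transport map variations}

For $\chi\in L^1(\R^d)$ let $\chi_t(x)=t^{-d}\chi(x/t)$. A measure $\lambda$ on $\T$ is regarded as a periodic measure on $\R^d$, so that $\|\lambda*\chi_t\|_{L^1(\T)}\le\|\lambda\|\,\|\chi\|_{L^1}$.

\begin{definition}\label{def:au}
A measure $\lambda$ is \emph{asymptotically uniform} if
\[\lim_{t\to0^+}\|\lambda*\chi_t\|_{L^1(\T)}=0\qquad\text{for every }\chi\in L^1(\R^d)\text{ with }\int\chi=0.\]
\end{definition}

By density it is enough to consider $\chi\in C_c^\infty(\R^d)$.

\begin{lemma}\label{lem:local}
If $\mu$ is asymptotically uniform, so is $\psi\mu$ for every $\psi\in L^1_\mu$. In particular, absolutely continuous measures are asymptotically uniform, and measures with an atom are not.
\end{lemma}
\begin{proof}
For Lipschitz $\psi$ and $\chi\in C_c^\infty$ we have $\|(\psi\mu)*\chi_t-\psi\,(\mu*\chi_t)\|_{L^1}\le t\Lip(\psi)\int|z||\chi(z)|\,dz$. The first claim follows by density in $L^1_\mu$. For the others, note that $\Leb$ is asymptotically uniform and a Dirac mass is not.
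\end{proof}

These are exactly the measures at which splitting the mass has no first-order effect.

\begin{proposition}\label{prop:au}
For each $q\in[1,\infty)$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\mu$ is asymptotically uniform.
\item[(b)] $W_q(\mu^\pi_t,\mu^{\bar\pi}_t)=o(t)$ for every bounded plan $\pi$.
\item[(c)] $W_1(\mu^\pi_t,\mu)=o(t)$ for every plan $\pi=\mu\otimes\frac12(\delta_e+\delta_{-e})$, $e\in\R^d$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a)$\Rightarrow$(b). By \eqref{eq:Dq} we may assume that $x\mapsto\pi_x$ takes finitely many values. By the subadditivity of $W_q^q$ and Lemma~\ref{lem:local}, we may then assume that $\pi=\mu\otimes\rho$. After a translation, $\rho$ is centred.

Let $\delta>0$ and let $\theta$ be a smooth probability density supported in $B(0,\delta)$. Take independent random variables $X\sim\mu$, $V\sim\rho$, $Z\sim\theta$. For $0\le s\le1$ let $\lambda_s$ be the law of $Y_s=X+t(sV+Z)$. This curve solves the continuity equation with velocity $tb_s$, where $b_s(y)=\mathbb E[V\mid Y_s=y]$. Computing $\mathbb E[Vf(Y_s)]$ for a test function $f$, we find
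\[b_s\lambda_s=\mu*(\chi^s)_t,\qquad\text{where }\chi^s(z)=\int w\,\theta(z-sw)\,d\rho(w).\]
Since $\rho$ is centred, $\int\chi^s=0$. Hence $\|b_s\|_{L^1_{\lambda_s}}\to0$ as $t\to0$, for every $s$. The fields $b_s$ are uniformly bounded, so the same holds in $L^q_{\lambda_s}$. By \eqref{eq:BB} and dominated convergence, $W_q(\lambda_0,\lambda_1)=o(t)$. Therefore $W_q(\mu^\pi_t,\mu)\le2\delta t+o(t)$, and $\delta$ is arbitrary.
\par\medskip
(b)$\Rightarrow$(c) is clear.
\par\medskip
(c)$\Rightarrow$(a). Fix $e\in\R^d$ and any $\chi\in C_c^\infty(\R^d)$. Let $f_t=\mu*\chi_t$, and let $\tau$ be the translation by $te$. By (c), $N_1((\tau-1)^2\mu)=o(t)$. By \eqref{eq:dual}, $\|\sigma*\chi_t\|_{L^1}\le t^{-1}\|\nabla\chi\|_{L^1}N_1(\sigma)$. Thus $\|(\tau-1)^2f_t\|_{L^1}\to0$. The identity
\[\tau^n-1=n(\tau-1)+\sum_{0\le j<k<n}\tau^j(\tau-1)^2\]
gives
\[\|(\tau-1)f_t\|_{L^1}\le\frac2n\|\chi\|_{L^1}+\frac n2\|(\tau-1)^2f_t\|_{L^1}.\]
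Letting $t\to0$ and then $n\to\infty$, we obtain the condition of Definition~\ref{def:au} for the kernel $\chi(\cdot-e)-\chi$. A bounded function annihilating all such kernels is constant, so they span a dense subspace of the integrable functions with zero integral.
\end{proof}

\begin{example}\label{ex:au}
Let $0<a_k<1/2$ with $a_k\to0$ and $\sum a_k^2=\infty$. Let $\mu$ be the law of a point whose coordinates have independent binary digits, each digit of rank $k$ being $1$ with probability $\frac12+a_k$. By Kakutani's theorem on product measures, $\mu$ is singular. For every $n$, it is a convex combination of translates of the image under $x\mapsto2^{-n}x$ of a measure $\mu^{(n)}$, and $\mu^{(n)}$ converges narrowly to the uniform law on $[0,1]^d$. Given $\tau_0>0$, choose $n$ so that $\tau=2^nt\in[\tau_0,2\tau_0)$. For $\chi\in C_c^\infty$ with zero integral, $\|\mu*\chi_t\|_{L^1}\le\|\mu^{(n)}*\chi_\tau\|_{L^1(\R^d)}$, whence
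\[\limsup_{t\to0^+}\|\mu*\chi_t\|_{L^1}\le\sup_{\tau_0\le\tau\le2\tau_0}\|1_{[0,1]^d}*\chi_\tau\|_{L^1(\R^d)}.\]
This tends to $0$ with $\tau_0$, so $\mu$ is asymptotically uniform.

On the other hand, the middle-third Cantor measure on an arc of the circle has no atoms, so all $W_2$-optimal plans issued from it are maps. It is not asymptotically uniform: by self-similarity, $\|\mu*\chi_{t/3}\|_{L^1}=\|\mu*\chi_t\|_{L^1}>0$ for $0\ne\chi\in C_c^\infty$ and small $t$.
\end{example}

\section{Differentiation of Lipschitz functions}\label{sec:diff}

\subsection{Derivatives along variations}

\begin{definition}\label{def:der}
Let $U:\PP\to\R$ be $W_q$-Lipschitz. We say that $U$ satisfies (F) at $\mu$ if there is a bounded Borel function $\varphi$ such that
\[U(\mu+t(\nu-\mu))=U(\mu)+t\int\varphi\,d(\nu-\mu)+o(t)\qquad\text{for all }\nu\in\PP.\]
We say that $U$ satisfies (A) at $\mu$ if there is $\xi\in L^p_\mu(\T;\R^d)$ such that
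\begin{equation}\label{eq:der}
U(\mu^{\pi_t}_t)=U(\mu)+t\int\xi(x)\cdot w\,d\pi_t(x,w)+o(t)
\end{equation}
along every admissible variation. We say that $U$ satisfies (P), respectively (M), if \eqref{eq:der} is required only along plan variations, respectively transport map variations.
\end{definition}

The function $\varphi$, unique up to a constant, is the flat derivative of \cite{CDLL}. The field $\xi$ is unique, and for $r=2$ property (A) is differentiability in the sense of Lions. Clearly (A)$\Rightarrow$(P)$\Rightarrow$(M). By \eqref{eq:Dq} and truncation, the expansions in (M) and (P) extend to fields in $L^q_\mu$ and to plans with finite $q$-th moment. We denote by $L$ the Lipschitz constant of $U$.

\begin{proposition}\label{prop:tangent}
Let $U$ be $W_1$-Lipschitz and satisfy \textup{(F)} at $\mu$. Then $\varphi$ is Lipschitz and
\[\lim_{t\to0^+}\frac{U(\mu^v_t)-U(\mu)}t=\langle-\dv(v\mu),\varphi\rangle\qquad\text{for all }v\in\TT.\]
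If $\mu\ll\Leb$, then $U$ satisfies \textup{(M)} with $\xi=\nabla\varphi$.
\end{proposition}
\begin{proof}
Comparing $\nu=\delta_x$ with $\nu=\delta_y$ gives $|\varphi(x)-\varphi(y)|\le L|x-y|$. Set $\sigma_t=(\mu^v_t-\mu)/t$ and $\sigma=-\dv(v\mu)$. By Lemma~\ref{lem:one}, $N_1(\sigma_t-\sigma)\to0$. For fixed $s$, the curve $t\mapsto\mu+t\sigma_s$, $t\le s$, is a flat variation up to a change of speed, and $|U(\mu^v_t)-U(\mu+t\sigma_s)|\le Lt\,N_1(\sigma_t-\sigma_s)$. Hence
\[\limsup_{t\to0^+}\Big|\frac{U(\mu^v_t)-U(\mu)}t-\langle\sigma_s,\varphi\rangle\Big|\le L\,N_1(\sigma-\sigma_s),\]
and we let $s\to0$. If $\mu\ll\Leb$, every field is tangent by Lemma~\ref{lem:ac}. Mollifying $\varphi$ and using \eqref{eq:weakstar}, we get $\langle\sigma,\varphi\rangle=\int\nabla\varphi\cdot v\,d\mu$.
\end{proof}

\subsection{Comparison of the four derivatives}

We need three more conditions on $\mu$.

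\begin{definition}\label{def:cond}\leavevmode
\begin{enumerate}
\item The measure $\mu$ is \emph{connected} if for all $x,y\in\T$ and $\eps>0$ there is a vector measure $T$ with $-\dv T=\delta_y-\delta_x$ whose singular part with respect to $\mu$ has total variation at most $\eps$.
\item For $1<p<\infty$, the gradient is \emph{closable in $L^p_\mu$} if the conditions $f_n\in C^\infty(\T)$, $f_n\to0$ and $\nabla f_n\to\xi$ in $L^p_\mu$ imply $\xi=0$.
\item For $1<p<\infty$, the \emph{Morrey inequality} holds in $L^p_\mu$ if there is $C$ such that $\max f-\min f\le C\|\nabla f\|_{L^p_\mu}$ for all $f\in C^\infty(\T)$.
\end{enumerate}
\end{definition}

\begin{example}\label{ex:cond}
If $\Leb\ll\mu$, then $\mu$ is connected, since the Green function of the Laplacian provides a flux $T\in L^1$. For $d=1$ the converse holds: $T$ is then the indicator of an arc plus a constant, and one tests the condition on an arc which splits the set where the density of $\mu$ vanishes. For $d\ge2$ there are singular connected measures, such as a sum, with positive weights, of the length measures on all coordinate circles through rational points.

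The Morrey inequality holds for $\mu=\Leb$ if $p>d$. It fails for every $\mu$ if $1<p\le d$. Indeed, take $x$ with $\mu(B(x,\rho))\le C\rho^d$ for all $\rho$; Lebesgue almost every point will do. Let $f$ be the average of $n$ cutoff functions centred at $x$, at consecutive dyadic scales. Then $f$ has oscillation $1$, while $\int|\nabla f|^p\,d\mu\le Cn^{1-p}$.
\end{example}

Recall that an implication holds at $\mu$ if it is true at $\mu$ for every $W_q$-Lipschitz function.

\begin{theorem}\label{thm:main}
Let $\mu\in\PP$, $1\le q\le r<\infty$ and $r>1$.
\begin{enumerate}
\item Each of \textup{(F)$\Rightarrow$(M)} and \textup{(F)$\Rightarrow$(P)} holds at $\mu$ if and only if $\mu\ll\Leb$, when $q=1$, or the gradient is closable in $L^p_\mu$, when $q>1$.
\item Each of \textup{(M)$\Rightarrow$(F)}, \textup{(P)$\Rightarrow$(F)} and \textup{(A)$\Rightarrow$(F)} holds at $\mu$ if and only if $\mu$ is connected, when $q=1$, or the Morrey inequality holds in $L^p_\mu$, when $q>1$.
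\item \textup{(M)$\Rightarrow$(P)} holds at $\mu$ if and only if $\mu$ is asymptotically uniform.
\item \textup{(P)$\Rightarrow$(A)} holds at $\mu$ if and only if $\mu$ is purely atomic and $r>q$.
\item Neither \textup{(F)$\Rightarrow$(A)} nor \textup{(M)$\Rightarrow$(A)} holds at $\mu$.
\end{enumerate}
\end{theorem}

All the counterexamples come from one construction. Let $t_n\to0^+$, $\nu_n\in\PP$ and $\eps>0$. We say that $(\nu_n,t_n)$ is \emph{$\eps$-separated} from a variation $c(\cdot)$ if
\[\liminf_{n\to\infty}\ \inf_{0\le s\le Kt_n}\frac{W_q(c(s),\nu_n)}{t_n}>\eps\qquad\text{for every }K>0.\]

\begin{lemma}\label{lem:bump}
Suppose that $(\nu_n,t_n)$ is $\eps$-separated from the constant variation. Pass to a subsequence such that $W_q(\mu,\nu_n)>\eps t_n$ for all $n$, $t_n$ decreases and $t_{n+1}/t_n\to0$. Then
\[U(\nu)=\sup_n\big(\eps t_n-W_q(\nu,\nu_n)\big)^+\]
is $1$-Lipschitz for $W_q$, $U(\mu)=0$ and $U(\nu_n)\ge\eps t_n$. Moreover $U(c(s))=o(s)$ along every variation from which $(\nu_n,t_n)$ is $\eps$-separated.
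\end{lemma}
\begin{proof}
Only the last claim needs a proof. Given $K$, there is $n_0$ such that, for $n\ge n_0$, the $n$-th term vanishes at $c(s)$ unless $s>Kt_n$. In that case it is at most $\eps s/K$. The terms with $n<n_0$ vanish near $\mu$. Hence $\limsup_{s\to0^+}U(c(s))/s\le\eps/K$.
\end{proof}

Since $U$ has a minimum at $\mu$, the only possible field $\xi$ in \eqref{eq:der} is $0$. Thus $U$ fails (M), (P) or (A) as soon as a variation of the corresponding class passes through $\nu_n$ at time $t_n$ for all $n$. If the lemma is applied with $W_1$, the function obtained serves for every $q$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We start with part (3), which is used in part (1).
\par\medskip
\emph{Part (3).} Sufficiency follows from Proposition~\ref{prop:au}(b). Suppose that $\mu$ is not asymptotically uniform. By the same proposition there are a bounded plan $\pi$ with $\bar\pi=0$, a number $\eps>0$ and times $t_n\to0$ such that $\nu_n=\mu^\pi_{t_n}$ satisfies $W_1(\nu_n,\mu)\ge3\eps t_n$. Let $v$ be bounded and $s_n\le Kt_n$. Consider a subsequence along which $s_n/t_n\to\kappa$ and $W_1(\mu^v_{s_n},\nu_n)/t_n\to a$. By \eqref{eq:taylor} and Lemma~\ref{lem:lower}, $\kappa N_1(\dv(v\mu))\le a$. By Lemma~\ref{lem:one},
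\[\frac{W_1(\mu^v_{s_n},\mu)}{t_n}\to\kappa N_1(\dv(v\mu))\le a.\]
The triangle inequality gives $3\eps\le2a$. So $(\nu_n,t_n)$ is $\eps$-separated, for $W_1$, from all transport map variations. Lemma~\ref{lem:bump} gives a function satisfying (M) and not (P).
\par\medskip
\emph{Part (1), sufficiency.} For $q=1$, (F)$\Rightarrow$(M) is contained in Proposition~\ref{prop:tangent}. Let $q>1$ and let the gradient be closable. By Lemma~\ref{lem:closable}, the space
\begin{equation}\label{eq:D}
\mathscr D=\{v\in L^q_\mu:\ \dv(v\mu)=h\mu\text{ for some }h\in L^\infty_\mu\}
\end{equation}
is dense in $L^q_\mu$. For $v\in\mathscr D$ the curve $\mu-th\mu$ is a flat variation up to a change of speed. If $U$ satisfies (F), Lemma~\ref{lem:exact} gives
\[\lim_{t\to0^+}\frac{U(\mu^v_t)-U(\mu)}t=-\int\varphi h\,d\mu.\]
This limit is linear in $v$, and the difference quotients are $L$-Lipschitz functions of $v\in L^q_\mu$. So they converge on all of $L^q_\mu$ to a bounded linear functional, which is (M). Moreover $\mathscr D\subset\TT$, so $\TT=L^1_\mu$ and $\mu\ll\Leb$ by Lemma~\ref{lem:ac}.

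In both cases $\mu$ is asymptotically uniform by Lemma~\ref{lem:local}, and part (3) yields (P).
\par\medskip
\emph{Part (1), necessity.} If the condition fails, there are a bounded field $v$ and $\eps>0$ such that
\begin{equation}\label{eq:far1}
N_q\big(\sigma+\dv(v\mu)\big)\ge2\eps\qquad\text{for every measure $\sigma$ of zero mass.}
\end{equation}
For $q=1$, take a bounded $v\notin\TT$. It exists because $\TT$ is a proper closed subspace, by Lemma~\ref{lem:ac}. For $q>1$, Lemma~\ref{lem:closable} gives $f_n\to0$ uniformly with $\nabla f_n\to\xi\ne0$ in $L^p_\mu$. Take $v=\xi/|\xi|$ where $\xi\neq0$ and $v=0$ elsewhere. Testing with $-f_n$ bounds the left-hand side of \eqref{eq:far1} from below by $\|\xi\|_{L^1_\mu}/\|\xi\|_{L^p_\mu}$.

Let $t_n\to0$ and $\nu_n=\mu^v_{t_n}$. If $c(s)=\mu+s(\nu-\mu)$ and $s_n/t_n\to\kappa<\infty$ along a subsequence, then $(c(s_n)-\nu_n)/t_n\to\kappa(\nu-\mu)+\dv(v\mu)$ in distributions. By Lemma~\ref{lem:lower} and \eqref{eq:far1}, $(\nu_n,t_n)$ is $\eps$-separated from all flat variations. Lemma~\ref{lem:bump} gives a function satisfying (F) and not (M).
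\par\medskip
\emph{Part (2), sufficiency.} Let $U$ satisfy (M). Suppose first that $q=1$, and let $\mathscr Z$ be the $N_1$-closure of $\{\dv(v\mu):v\in L^1_\mu\}$. By \eqref{eq:dual}, $\mu$ is connected if and only if $\mathscr Z$ contains all dipoles, that is, $\KK\subset\mathscr Z$. Lemma~\ref{lem:one} gives, for $\sigma=\nu-\mu$ and $v\in L^1_\mu$,
\begin{equation}\label{eq:MF}
\limsup_{t\to0^+}\Big|\frac{U(\mu+t\sigma)-U(\mu)}t-\int\xi\cdot v\,d\mu\Big|\le L\,N_1\big(\sigma+\dv(v\mu)\big).
\end{equation}
The case $\sigma=0$ shows that $-\dv(v\mu)\mapsto\int\xi\cdot v\,d\mu$ is well defined and extends to a bounded linear functional on $\mathscr Z$. Its restriction to $\KK$ is represented by a Lipschitz function $\varphi$. Letting $-\dv(v\mu)$ tend to $\sigma$ in \eqref{eq:MF}, we obtain (F).

Suppose now that $q>1$ and that the Morrey inequality holds. Lemma~\ref{lem:exact} with $\sigma=0$ shows that $\int\xi\cdot v\,d\mu=0$ whenever $v\in L^q_\mu$ and $\dv(v\mu)=0$. Hence $\xi$ is a limit in $L^p_\mu$ of gradients $\nabla f_n$. By the Morrey inequality, after adding constants, $f_n$ converges uniformly to some $\varphi$. The same inequality gives $N_q(\nu-\mu)<\infty$ for every $\nu$, so $\nu-\mu=-\dv(v\mu)$ with $v\in L^q_\mu$. By Lemma~\ref{lem:exact},
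\[\lim_{t\to0^+}\frac{U(\mu+t(\nu-\mu))-U(\mu)}t=\int\xi\cdot v\,d\mu=\lim_n\int f_n\,d(\nu-\mu)=\int\varphi\,d(\nu-\mu).\]
\par\medskip
\emph{Part (2), necessity.} If the condition fails, there are $\nu\in\PP$ and $\eps>0$ such that $\sigma=\nu-\mu$ satisfies
\begin{equation}\label{eq:far2}
N_q\big(\sigma+\dv(v\mu)\big)\ge2\eps\qquad\text{for every }v\in L^q_\mu.
\end{equation}
For $q=1$, one of the measures $\delta_x-\mu$ lies outside $\mathscr Z$. For $q>1$, there is $\nu$ with $N_q(\nu-\mu)=\infty$. Otherwise the set of test functions with $\int f\,d\mu=0$ and $\|\nabla f\|_{L^p_\mu}\le1$ would be weakly bounded in $C^0(\T)$, hence bounded, and the Morrey inequality would hold. Decreasing $\eps$, we may also assume that $N_1(\sigma)\ge2\eps$.

Let $t_n\to0$ and $\nu_n=\mu+t_n\sigma$. Let $c(s)=\mu_s^{\pi_s}$ be admissible and $s_n\le Kt_n$. The fields $(s_n/t_n)\bar\pi_{s_n}$ are bounded in $L^r_\mu$. Along any subsequence on which they converge weakly, to $v$ say, \eqref{eq:taylor} gives $(\nu_n-c(s_n))/t_n\to\sigma+\dv(v\mu)$. By Lemma~\ref{lem:lower} and \eqref{eq:far2}, $(\nu_n,t_n)$ is $\eps$-separated from all admissible variations. So the function $U$ of Lemma~\ref{lem:bump} satisfies (A).

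Set $\tau_n=\sqrt{t_nt_{n+1}}$. For large $n$ and all $k\le n$,
\[W_q(\mu+\tau_n\sigma,\nu_k)\ge(t_k-\tau_n)N_1(\sigma)\ge\eps t_k.\]
Hence $U(\mu+\tau_n\sigma)\le\eps t_{n+1}=o(\tau_n)$, whereas $U(\mu+t_n\sigma)\ge\eps t_n$. Thus $U$ fails (F).
\par\medskip
\emph{Part (4), sufficiency.} Let $\mu$ be purely atomic, $r>q$, and let $U$ satisfy (P). Consider an admissible variation and $t_n\to0$. For each atom $x$, the measures $(\pi_{t_n})_x$ have bounded $r$-th moments. Along a diagonal subsequence they converge in $W_q$ to some $\pi_x$, and the resulting plan $\pi$ has finite $r$-th moment by Fatou's lemma. By H\"older's inequality, a set of atoms of total mass $\eta$ contributes at most $C\eta^{1-q/r}$ to $D_q(\pi_{t_n},\pi)^q$. Therefore $D_q(\pi_{t_n},\pi)\to0$. By \eqref{eq:Dq}, the expansion \eqref{eq:der} for $\pi$ implies the one for $\pi_{t_n}$ along this subsequence. Since the sequence $t_n$ was arbitrary, (A) holds.
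\par\medskip
\emph{Part (4), necessity when $\mu$ is not purely atomic.} We construct a $W_1$-Lipschitz function satisfying (F) and (P), but not (A). Let $b>0$ be the mass of the atomless part of $\mu$. Choose $t_n\to0$, with $1/t_n$ an integer larger than $d$, such that
\[E_n=\{x:\mu(B(x,2\sqrt{t_n}))\le2^{-n}\}\]
has measure $\mu(E_n)\ge b/2$. Partition $\T$ into half-open cubes $Q$ of side $t_n$, and call $Q$ \emph{good} if it meets $E_n$. The good cubes have total mass at least $b/2$, and the $\sqrt{t_n}$-neighbourhood of each of them has mass at most $2^{-n}$.

For a good cube with centre $z_Q$, set $z_Q^\pm=z_Q\pm t_ne_1/4$ and
\[g_Q(x)=\big(t_n/4-|x-z_Q^+|\big)^+-\big(t_n/4-|x-z_Q^-|\big)^+.\]
Take independent uniform signs $\omega_Q$ and let $f_n=\sum_Q\omega_Qg_Q$. This function is $1$-Lipschitz, is bounded by $t_n/4$, and vanishes outside the good cubes. Let $\nu_n$ be obtained from $\mu$ by moving the mass of each good cube to $z_Q^{\omega_Q}$. Then
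\begin{equation}\label{eq:big}
\int f_n\,d\nu_n\ge bt_n/8.
\end{equation}
If $\pi$ is a bounded plan and $n$ is large, then $\mu^\pi_{t_n}(Q)\le2^{-n}$ for every good cube, so
\[\mathbb E\Big[\Big(\frac1{t_n}\int f_n\,d\mu^\pi_{t_n}\Big)^2\Big]\le\sum_Q\mu^\pi_{t_n}(Q)^2\le2^{-n}.\]
Thus $\ell_n(\pi):=t_n^{-1}\int f_n\,d\mu^\pi_{t_n}\to0$ almost surely. Fix the signs so that this holds on a countable $D_1$-dense set of bounded plans. The functionals $\ell_n$ are $1$-Lipschitz for $D_1$. Hence they tend to $0$ uniformly on $D_1$-compact sets of bounded plans. This applies to the set obtained by multiplying the velocities of a given plan by $\kappa\in[0,K]$, so
\[\sup_{s\le Kt_n}\Big|\int f_n\,dc(s)\Big|=o(t_n)\]
for every plan variation $c$. The same holds for flat variations, since $\int f_n\,d\mu=o(t_n)$ and $|s\int f_n\,d(\nu-\mu)|\le st_n$. By \eqref{eq:big}, $(\nu_n,t_n)$ is $b/9$-separated, for $W_1$, from both classes. On the other hand, $\nu_n$ is reached at time $t_n$ with velocities bounded by $\sqrt d$, so these measures lie on an admissible variation. Lemma~\ref{lem:bump} gives the required function.
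\par\medskip
\emph{Part (4),  necessity when $r=q$ and $\mu$ has an atom $a$.} Let $\rho_n\to0^+$ and set
\[y_n=a+\rho_ne_1,\qquad b_n=2\mu\big(B(a,2\rho_n)\setminus\{a\}\big)+\rho_n,\qquad t_n=b_n^{1/q}\rho_n.\]
Then $b_n\to0$, so $\nu_n=\mu+b_n(\delta_{y_n}-\delta_a)\in\PP$ for large $n$. This measure is reached at time $t_n$ by a plan with $q$-th moment $1$. For a bounded plan $\pi$ and $s\le Kt_n=o(\r_n)$, we have $\mu^\pi_s(B(y_n,\rho_n/2))\le b_n/2$ when $n$ is large. Therefore
\[W_q(\mu^\pi_s,\nu_n)\ge(b_n/2)^{1/q}\rho_n/2\ge t_n/4,\]
and Lemma~\ref{lem:bump} gives a function satisfying (P) and not (A).
\par\medskip
\emph{Part (5).} If $\mu$ is not purely atomic, the function constructed in part (4) disproves both implications. If $\mu$ is purely atomic, it is neither absolutely continuous nor asymptotically uniform. The case $q=1$ of parts (1) and (3) then gives $W_1$-Lipschitz counterexamples to (F)$\Rightarrow$(M) and (M)$\Rightarrow$(P), hence to both implications.
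\end{proof}

\begin{corollary}
For $W_1$-Lipschitz functions, \textup{(F)}, \textup{(M)} and \textup{(P)} are equivalent at $\mu$ if and only if $\mu$ is absolutely continuous and connected. This is the case if $\mu$ is equivalent to $\Leb$, and for $d=1$ only then.
\end{corollary}

\section{Relation between the flat and the transport derivative}\label{sec:pairs}

In this section $q=1$. We ask how $\varphi$ and $\xi$ are related when both exist. Formula \eqref{eq:formula} can fail even for a polynomial.

\begin{example}
On the circle, let $k(x,y,z)$ be a symmetric, translation invariant Lipschitz function which, near the diagonal, equals $\max+\min-2\,\mathrm{median}$ of its arguments. The function $U(\nu)=\int k\,d\nu^{\otimes3}$ is $W_1$-Lipschitz and satisfies (F) everywhere. At $\mu=\delta_0$ we have $\varphi(x)=3k(x,0,0)=3x$ near $0$. But $U$ vanishes on all Dirac masses, so (M) holds with $\xi=0$, whereas $\varphi'(0)=3$.
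\end{example}

\begin{theorem}\label{thm:pairs}
Let $\mu\in\PP$, let $\varphi$ be Lipschitz and $\xi\in L^\infty_\mu(\T;\R^d)$. The following are equivalent.
\begin{enumerate}
\item[(a)] Some $W_1$-Lipschitz function satisfies, at $\mu$, \textup{(F)} with $\varphi$ and \textup{(M)} with $\xi$.
\item[(b)] Some $W_1$-Lipschitz function satisfies, at $\mu$, \textup{(F)} with $\varphi$ and \textup{(A)} with $\xi$ for every $r>1$.
\item[(c)] $\int\xi\cdot v\,d\mu=\langle-\dv(v\mu),\varphi\rangle$ for every $v\in\TT$.
\end{enumerate}
If $\mu\ll\Leb$, these conditions mean that $\xi=\nabla\varphi$. Otherwise they hold for $\varphi=0$ and some $\xi\ne0$. If $\mu$ is purely atomic, they hold for every pair $(\varphi,\xi)$.
\end{theorem}
\begin{proof}
The implication (b)$\Rightarrow$(a) is clear, and (a)$\Rightarrow$(c) is Proposition~\ref{prop:tangent}.

Assume (c). By Lemma~\ref{lem:approx} there are smooth functions $f_n$, with Lipschitz constants at most some $L$, such that $f_n\to\varphi$ uniformly and $\nabla f_n\to\xi$ in $L^s_\mu$ for all $s<\infty$. Choose $\rho_n>0$ with
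\[\rho_{n+1}\le\rho_n/2,\qquad\rho_n\big(\|D^2f_n\|_\infty+\|D^2f_{n+1}\|_\infty\big)\to0.\]
Let $F_\rho=f_1$ for $\rho\ge\rho_1$, let $F_{\rho_n}=f_n$, and interpolate affinely in $\rho$ in between. As $\rho\to0$ we have $F_\rho\to\varphi$, $\nabla F_\rho\to\xi$ and $\rho\|D^2F_\rho\|_\infty\to0$. Moreover $\Lip(\partial_\rho F_\rho)\le4L/\rho$. Define $U(\mu)=0$ and
\[U(\nu)=\int F_{W_1(\nu,\mu)}\,d(\nu-\mu)\qquad\text{for }\nu\ne\mu.\]
If $0<\rho'=W_1(\nu',\mu)\le\rho=W_1(\nu,\mu)$, then
\[|U(\nu)-U(\nu')|\le L\,W_1(\nu,\nu')+\rho'\Lip(F_\rho-F_{\rho'})\le5L\,W_1(\nu,\nu').\]
Also $|U(\nu)|\le L\,W_1(\nu,\mu)$. So $U$ is $W_1$-Lipschitz, and it satisfies (F) with $\varphi$ because $F_\rho\to\varphi$ uniformly.

Let $\mu_t=\mu^{\pi_t}_t$ be admissible for some $r>1$. Fix $\delta>0$ and put $\rho(t)=\max\{W_1(\mu_t,\mu),\delta t\}$, which tends to $0$. Then
\[\Big|U(\mu_t)-\int F_{\rho(t)}\,d(\mu_t-\mu)\Big|\le2L\delta t.\]
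The first-order Taylor remainder of $F_{\rho(t)}$ between $x$ and $x+tw$ is at most
\[t\min\big\{2L|w|,\ \delta^{-1}\rho(t)\|D^2F_{\rho(t)}\|_\infty|w|^2\big\}.\]
Its integral against $\pi_t$ is $o(t)$, since $|w|$ is uniformly integrable. As $\nabla F_{\rho(t)}\to\xi$ in $L^{r/(r-1)}_\mu$, we get
\[\Big|U(\mu_t)-t\int\xi\cdot w\,d\pi_t\Big|\le2L\delta t+o(t).\]
Since $\delta$ is arbitrary, (b) follows.

The absolutely continuous case is contained in Proposition~\ref{prop:tangent} and its proof. If $\mu\not\ll\Leb$, the closed subspace $\TT$ is proper by Lemma~\ref{lem:ac}, so some nonzero $\xi\in L^\infty_\mu$ annihilates it. Finally, let $v\in\TT$ and let $a$ be an atom. Apply \eqref{eq:weakstar} to $f_n(x)=\psi(n(x-a))/n$, with $\psi\in C_c^\infty$. This gives $\nabla\psi(0)\cdot v(a)=0$ for all $\psi$. So $\TT=\{0\}$ when $\mu$ is purely atomic.
\end{proof}

We end with an almost everywhere statement. Rademacher-type theorems for the transport derivative alone were proved by Dello Schiavo \cite{DS}.

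\begin{corollary}
Let $U$ be $W_1$-Lipschitz. For $g\in C^0(\T)$ let $\mu_g$ be the probability measure with density proportional to $e^g$. For almost every $g$, with respect to any nondegenerate Gaussian measure on $C^0(\T)$, the function $U$ satisfies \textup{(F)} and \textup{(P)} at $\mu_g$, and $\xi=\nabla\varphi$.
\end{corollary}
\begin{proof}
The map $g\mapsto U(\mu_g)$ is locally Lipschitz, hence G\^ateaux differentiable outside a Gaussian null set \cite{Ph}. Let $g$ be a point of differentiability. If $h$ is continuous and $\int h\,d\mu_g=0$, then $\mu_{g+th}=\mu_g+th\mu_g+o(t)$ in total variation. So $U$ has a derivative in the direction $\sigma=h\mu_g$, which is linear in $\sigma$ and bounded by $L\,N_1(\sigma)$. These directions are dense in $\KK$ and $U$ is Lipschitz, so (F) holds. We conclude by Proposition~\ref{prop:tangent} and Theorem~\ref{thm:main}(1).
\end{proof}

\appendix
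\section{Two duality lemmas}

\begin{lemma}\label{lem:closable}
Let $q>1$. If the gradient is closable in $L^p_\mu$, the space $\mathscr D$ in \eqref{eq:D} is dense in $L^q_\mu$. If it is not, there are smooth $f_n\to0$ uniformly with $\nabla f_n\to\xi\ne0$ in $L^p_\mu$.
\end{lemma}
\begin{proof}
Suppose that $f_n\to0$ in $\mu$-measure and $\nabla f_n\to\xi$ in $L^p_\mu$. Choose $\eps_n\to0^+$ with $\mu(|f_n|>\eps_n)\to0$, and a smooth bounded $\beta$ with $|\beta'|\le1$ and $\beta(s)=s$ on $[-1,1]$. The functions $\eps_n\beta(f_n/\eps_n)$ tend to $0$ uniformly. Their gradients still tend to $\xi$, because $|\nabla f_n|^p$ is equi-integrable. This proves the second claim.

For the first, let $G$ be the closure of $\{(f,\nabla f):f\in C^\infty(\T)\}$ in $L^1_\mu\times L^p_\mu$. Its annihilator consists of the pairs $(h,v)\in L^\infty_\mu\times L^q_\mu$ with $\dv(v\mu)=h\mu$. Hence, if $\xi\in L^p_\mu$ annihilates $\mathscr D$, then $(0,\xi)\in G$. By the truncation above and closability, $\xi=0$.
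\end{proof}

\begin{lemma}\label{lem:approx}
If $(\varphi,\xi)$ satisfies condition \textup{(c)} of Theorem~\ref{thm:pairs}, there are smooth $f_n$ with bounded Lipschitz constants such that $f_n\to\varphi$ uniformly and $\nabla f_n\to\xi$ in $L^s_\mu$ for all $s<\infty$.
\end{lemma}
\begin{proof}
Since the gradients are bounded, it suffices to obtain convergence in $L^2_\mu$. The pairs admitting such an approximation form a linear space, and they satisfy (c) by \eqref{eq:weakstar}. Mollification and Mazur's lemma show that this space contains a pair $(\varphi,\xi_0)$. Subtracting it and rescaling, we may assume that $\varphi=0$, $\|\xi\|_\infty\le1$ and $\xi$ annihilates $\TT$.

For $\eta>0$ let $B_\eta$ be the set of test functions with $\|\nabla f\|_\infty\le1$ and $\|f\|_\infty\le\eta$. We must show that $\xi$ lies in the $L^2_\mu$-closure of the convex set $\{\nabla f:f\in B_\eta\}$. If not, there is $v\in L^2_\mu$ with
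\[\int\xi\cdot v\,d\mu>a:=\sup_{f\in B_\eta}\int\nabla f\cdot v\,d\mu.\]
By the Hahn--Banach theorem there are measures $m$ and $\sigma$ such that $T=v\mu-m$ satisfies $-\dv T=\sigma$ and $\|m\|+\eta\|\sigma\|\le a$. Write $m=u\mu+m^s$ with $m^s\perp\mu$. Choose smooth $\psi_k$ converging in $L^1_{|T|}$ to the indicator of a Borel set which carries $\mu$ and is null for $|m^s|$. Each $\dv(\psi_kT)$ is a measure, and $\psi_kT\to(v-u)\mu$ in total variation. Thus $v-u\in\TT$, and
\[\int\xi\cdot v\,d\mu=\int\xi\cdot u\,d\mu\le\|m\|\le a,\]
a contradiction.
\end{proof}

\end{document}
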